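# Nearly Half of the Maximin Share under Interval Scheduling Constraints in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the fair allocation of jobs with release times, deadlines and processing times. Agents may value the jobs differently, and each must process her jobs on one machine without overlap or preemption. Li, Li and Zhang (2021) showed that a $1/3$-approximate maximin share (MMS) schedule exists, and gave a polynomial-time ratio of $0.24-\epsilon$. Hummel (2025) raised these ratios to $1/2$ and $2/7$. We show that for every constant $\epsilon>0$, a $(1/2-\epsilon)$-approximate MMS schedule can be computed in deterministic polynomial time, for any number of agents and without valuation oracles. The degree of the polynomial grows quickly with $1/\epsilon$. A second algorithm achieves $2/5-\epsilon$ in time polynomial in both the input size and $1/\epsilon$.

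## 1 Introduction

Paid work is increasingly handed out by software. Consider an agency that distributes bookings among its interpreters. Each booking takes a fixed amount of time and must be served within a window chosen by the client. An interpreter can accept a set of bookings only if they fit into her day, and interpreters disagree about which bookings are attractive. The agency wants an assignment that each of them regards as fair, and it needs an algorithm to find one.

Li, Li and Zhang [LLZ21] formalized this task as the *fair interval scheduling problem* (FISP). Their first main result concerns the *maximin share* (MMS) of Budish [Bud11]. This is the utility an agent can secure by forming one bundle per agent and keeping the worst. They proved that all agents can simultaneously receive $1/3$ of their MMS, and gave a polynomial-time ratio of $0.24-\epsilon$. Hummel [Hum25] improved the existential ratio to $1/2$ and the polynomial-time ratio to $2/7$.

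Two obstacles separate Hummel's ratios. First, his existence proof uses the agents' MMS partitions, which are NP-hard to compute. Avoiding them lowers his guarantee to $2/5$, even with exact valuation oracles. Second, in FISP it is already NP-hard to evaluate a set of jobs. Approximating this value lowers the guarantee further, to $2/7$. We show that both losses can be made arbitrarily small.

### 1.1 Main Results

**Approaching one half.** We use the lone divider method, in which one agent at a time proposes a bundle for every agent who is still waiting. Our contribution is an efficient way to make this proposal. It has three ingredients.

- Jobs of small value are packed by the local ratio method. We show that when the method gets stuck, its error over *all* bundles of an MMS partition is essentially the value of *one* allocated bundle. The lone divider analysis can absorb exactly this much.
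- Jobs of large value are found by guessing a constant number of patterns and solving a bipartite matching problem. This loses a small fraction of the bundles.
- The lost bundles are recovered by cutting two valuable timetables and reassembling them into three acceptable ones.

**Main Result 1.** For every constant $\epsilon>0$, a deterministic polynomial-time algorithm computes a $(1/2-\epsilon)$-approximate MMS schedule of any FISP instance.

A polynomial-time ratio of $\rho$ for FISP implies the same ratio for maximizing the weight of jobs scheduled on a single machine (Remark 1). The best published ratio we know for that problem is also $1/2-\epsilon$ [BBF+01, BD00]. Our improvement concerns computation only: we do not improve Hummel's existential bound.

**A faster algorithm.** The exponent of the running time in Main Result 1 is $2^{2^{O(1/\epsilon^3)}}$. Without any guessing, we still come arbitrarily close to the ratio that Hummel obtains with oracles.

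**Main Result 2.** A $(2/5-\epsilon)$-approximate MMS schedule of any FISP instance can be computed deterministically in time polynomial in the input size and $1/\epsilon$.

### 1.2 Related Works

Exact MMS allocations need not exist, even for additive valuations [KPW18]. The valuations in FISP are XOS [LLZ21], a class for which a $5/16$ guarantee is known [LS26]. They also arise from a hereditary set system common to all agents. For such systems, Li and Vetta [LV21] obtained $11/30$ with valuation oracles, before Hummel's results. Our framework is Hummel's version of the lone divider algorithm of Aigner-Horev and Segal-Halevi [AS22]. We adjust its thresholds as in [BK20, LLZ21].

Our stack procedure is the local ratio, or two-phase, algorithm of [BBF+01, BD00]. Better ratios are known for single-machine throughput, such as $0.644$ [ILM20], $3/4-\epsilon$ [AGTW26] and $11/12-\epsilon$ [CKK+26], but these concern unweighted jobs. Our treatment of large jobs adapts linear grouping [FL81], and matching jobs to time windows also appears in [AGTW26]. Borst, Shahkarami and Vaish [BSV26] exchange the tails of two timetables to balance unweighted rigid jobs.

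## 2 Preliminaries

### 2.1 Fair Interval Scheduling Problem

An instance has a set $J$ of $n$ jobs and agents $a_1,\dots,a_m$. Time consists of integer slots, and $[s,t)$ denotes the slots $s,\dots,t-1$. Job $j$ has an integer release time $r_j$, deadline $d_j$ and processing time $p_j$, with $1\le p_j\le d_j-r_j+1$.

A *placement* of $j$ is a set of $p_j$ consecutive slots among $r_j,\dots,d_j$. A *timetable* for a set of jobs gives them pairwise disjoint placements, and a set is *feasible* if it has a timetable. Our algorithms output every feasible set together with a timetable.

Agent $a_i$ has a rational utility $u_i(j)\ge0$ for job $j$. Her utility $u_i(S)$ for a set $S$ is the largest total utility of a feasible subset of $S$. All numbers are encoded in binary. For any other function $f$ on jobs, $f(S)$ means $\sum_{j\in S}f(j)$. We write $x^+=\max\{x,0\}$.

### 2.2 Solution Concepts

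A *schedule* is a tuple $(X_1,\dots,X_m)$ of disjoint feasible sets. Some jobs may stay unassigned. The maximin share of $a_i$ is
$$\mathsf{MMS}_i=\max_{(X_1,\dots,X_m)}\ \min_h u_i(X_h),$$
where the maximum is over all schedules.

**Definition 1 ($\alpha$-MMS Schedule).** A schedule is *$\alpha$-MMS* if $u_i(X_i)\ge\alpha\cdot\mathsf{MMS}_i$ for every agent $a_i$.

The next definition isolates the task of the proposing agent.

**Definition 2 ($\alpha$-Divider).** An *$\alpha$-divider* is an algorithm whose input is a job set $R$, rational values $v:R\to[0,\alpha)$, and integers $0\le k<N\le m$. It either fails or returns $N-k$ disjoint feasible subsets of $R$, each of value at least $\alpha$. It must not fail on a *good* input, that is, one where $R$ contains disjoint feasible sets $P_1,\dots,P_N$ with
$$\sum_{h=1}^N\bigl(1-v(P_h)\bigr)^+\le k\alpha .$$

The sets $P_h$ are not given to the divider. Throughout, we assume without loss of generality that $1/\epsilon$ is an integer and at least $3$.

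## 3 Approximately MMS Scheduling

We start from the best previous bounds known to us.

**Observation 1 ([Hum25]).** Every FISP instance has an $\frac{m}{2m-1}$-MMS schedule, and a $2/7$-MMS schedule can be computed in polynomial time.

Section 3.1 reduces MMS scheduling to the design of a divider. Sections 3.2–3.4 develop our three ingredients, and Section 3.5 combines them into a $(1/2-\epsilon)$-divider.

### 3.1 Algorithmic Framework

The framework keeps an estimate $\gamma_i$ of each maximin share and lowers it whenever $a_i$ fails to make a proposal. Let $\mu_i$ be the $m$-th largest job utility of $a_i$, with $\mu_i=0$ if $n<m$.

> **Algorithm 1. Lone Divider Framework**
>
> 1. Set $\gamma_i=n\mu_i$ for all $i$. Agents with $\mu_i=0$ receive $\emptyset$.
> 2. Make all jobs unassigned and all agents with $\mu_i>0$ waiting. While some waiting agent $a_i$ has $u_i(j)\ge\alpha\gamma_i$ for an unassigned job $j$, serve her with $\{j\}$. Let $N$ be the number of agents left waiting.
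> 3. While $N-k>0$ agents are waiting:
>    - (a) Choose a waiting agent $a_i$. Call the $\alpha$-divider on the unassigned jobs, with $v(j)=u_i(j)/\gamma_i$ and parameters $N,k$.
>    - (b) If it fails, multiply $\gamma_i$ by $1-\epsilon$ and go to Step 2.
>    - (c) Otherwise, join each waiting agent $a_r$ to every returned bundle $B$ with $u_r(B)\ge\alpha\gamma_r$, and compute a maximum matching. Let $A'$ consist of the unmatched waiting agents and the agents reachable from them by alternating paths. Serve every waiting agent outside $A'$ with her matched bundle.

**Lemma 1.** Algorithm 1 returns a $(1-\epsilon)\alpha$-MMS schedule. The number of divider calls and the remaining running time are polynomial in the input size and $1/\epsilon$.

*Proof.* We have $\mu_i\le\mathsf{MMS}_i\le n\mu_i$. This is trivial if $n<m$. Otherwise, the $m$ best jobs form $m$ feasible singletons, and among any $m$ disjoint sets one avoids the $m-1$ best jobs.

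Consider Step 3(c). Since the matching is maximum, every bundle adjacent to $A'$ is matched to an agent of $A'$. Thus an agent $a_r$ who keeps waiting values each bundle handed out in this step below $\alpha\gamma_r$. If $A'\ne\emptyset$, then some bundle is unmatched. The proposer is adjacent to that bundle, so she is not in $A'$. Hence Step 3(c) always serves the proposer.

Now suppose that the proposer $a_i$ has $\gamma_i\le\mathsf{MMS}_i$. Step 2 removes at most $m-N$ jobs, so it leaves $N$ of her MMS bundles untouched. Each has $v$-value at least $1$. Step 3 has removed $k$ feasible sets, each of $v$-value below $\alpha$. The unassigned parts of the $N$ bundles therefore show that the input is good, and the divider does not fail.

So $\gamma_i$ is lowered only when $\gamma_i>\mathsf{MMS}_i$. This happens at most $1+(\ln n)/\epsilon$ times per agent, and $\gamma_i\ge(1-\epsilon)\mathsf{MMS}_i$ holds throughout. At termination, each agent $a_i$ has utility at least $\alpha\gamma_i$. ∎

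### 3.2 Filling with Small Jobs

We first recall the procedure of [BBF+01, BD00] and prove the properties we need. Its input is a job set $Z$, values $v$, and $\delta\in(0,1)$. It builds a list of *entries* $(j_t,I_t,\lambda_t)$, each consisting of a job, a placement of that job, and a positive weight.

Let $e_t$ be the last slot of $I_t$. The current list defines prices for jobs $j$ and for sets $W$ of slots:
$$z(j)=\sum_{t:\,j_t=j}\lambda_t,\qquad y(W)=\sum_{t:\,e_t\in W}\lambda_t .$$
A placement $I$ of $j\in Z$ is *violated* if $z(j)+y(I)<(1-\delta)v(j)$.

> **Algorithm 2. Stack Procedure**
>
> Start with the empty list. While there is a violated placement, choose one with the earliest last slot, say $I$ for job $j$, and append the entry $(j,\ I,\ v(j)-z(j)-y(I))$.

For a set $U$ of entries, $\lambda(U)$ denotes its total weight.

**Lemma 2.** Algorithm 2 creates at most $|Z|/\delta$ entries and runs in time polynomial in the input size and $1/\delta$. Moreover:

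- (a) For every set $U$ of entries, we can compute in polynomial time a feasible set of value at least $\lambda(U)$ whose timetable consists of entries of $U$.
- (b) The entries whose placements contain any given slot have total weight at most $\max_{j\in Z}v(j)$.

*Proof.* Each entry for $j$ raises $z(j)$ by more than $\delta v(j)$, and $z(j)\le v(j)$ always holds. This bounds the number of entries.

Shifting a placement one slot to the left cannot increase its price unless the new slot is some $e_t$. So the earliest violated placement of $j$ starts at $r_j$ or at some $e_t+1$, and can be found in polynomial time. Any common denominator of the values is also one of the weights, so all numbers have polynomial size.

Prices only rise, so $e_1\le e_2\le\cdots$. Consequently, if $s<t$ and $I_s$ meets $I_t$, then $e_s\in I_t$. Say that two entries *conflict* if they have the same job or intersecting placements. The definition of $\lambda_t$ gives
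$$v(j_t)\ \ge\ \lambda_t+\sum_{s<t:\ s\text{ conflicts with }t}\lambda_s. \tag{1}$$

For (a), scan $U$ from last to first, and keep an entry if it conflicts with no entry kept so far. Every discarded entry conflicts with a later entry that was kept. Summing (1) over the kept entries proves the claim. For (b), apply (1) to the last entry containing the slot. ∎

The next lemma fills the gaps around a prescribed set of jobs. Its key feature is that a single price vector accounts for the failure of every prescribed set.

**Lemma 3.** Fix $\delta\in(0,1)$ and an integer $H$. Let $\theta>0$, and let $Z$ be a set of jobs of value at most $\eta$. Let $\mathcal K$ be a list of feasible sets that includes $\emptyset$, each disjoint from $Z$ and of size at most $H$. A polynomial-time algorithm does one of the following.

- (i) It returns a feasible set $K\cup F$ with $K\in\mathcal K$, $F\subseteq Z$ and $v(K\cup F)\ge\theta$, such that $F=\emptyset$ or $v(K\cup F)<\theta+\eta$.
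- (ii) It reports that it is *stuck*. In this case there is $z:Z\to\mathbb R_{\ge0}$ with $z(Z)<\theta$ such that, for all $K\in\mathcal K$ and $S\subseteq Z$ with $K\cup S$ feasible,
$$v(K\cup S)<\theta+z(S)+\eta|K|+\delta v(S). \tag{2}$$

*Proof.* Run Algorithm 2 once on $Z$. Let $T$ be the number of entries, and let $\Lambda=z(Z)$ be their total weight.

For each $K\in\mathcal K$, find a timetable of $K$ whose set $W_K$ of occupied slots has minimum price $y(W_K)$. To do so, consider a minimizer with the smallest sum of starting slots. Each of its jobs starts at its release time, directly after the previous job, or at some $e_t+1$, since otherwise it could be shifted left. Hence it suffices to try $H!\,(T+2)^H$ candidates.

Let $U_K$ be the set of entries whose placements avoid $W_K$. If $I_t$ meets $W_K$ but $e_t\notin W_K$, then $I_t$ contains the last slot of some job of $K$. By Lemma 2(b), such entries have total weight at most $\eta|K|$. Therefore
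$$\lambda(U_K)\ge\Lambda-y(W_K)-\eta|K|. \tag{3}$$

Suppose that $v(K)+\lambda(U_K)\ge\theta$ for some $K$. Lemma 2(a) gives $F\subseteq Z$ such that $K\cup F$ is feasible and has value at least $\theta$. Delete jobs from $F$ as long as the value stays at least $\theta$. This yields (i).

Otherwise, report that the algorithm is stuck. Taking $K=\emptyset$ shows $z(Z)=\Lambda<\theta$. Now fix a timetable of a feasible set $K\cup S$. The slots occupied by $K$ have price at least $y(W_K)$, and no placement of a job of $S$ is violated. Summing over $S$ and using (3),
$$(1-\delta)v(S)\le z(S)+\Lambda-y(W_K)\le z(S)+\lambda(U_K)+\eta|K|.$$
Since $\lambda(U_K)<\theta-v(K)$, inequality (2) follows. ∎

### 3.3 Guessing the Large Jobs

We now compute the sets to which Lemma 3 will be applied, which we call *skeletons*. Given $\eta$, a job is *large* if its value exceeds $\eta$, and *small* otherwise.

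**Lemma 4.** Fix a rational $\delta\in(0,1)$. Given $R$, $v:R\to[0,1]$ and $N$, we can compute a list of tuples $(\eta,K_1,\dots,K_N)$ in time polynomial in $N$ and the input size. In each tuple, $0<\eta\le\delta$, and the $K_h$ are disjoint feasible sets of large jobs whose sizes are bounded in terms of $\delta$ alone.

Moreover, let $P_1,\dots,P_N\subseteq R$ be disjoint and feasible. Then for some tuple there are disjoint sets $S_1,\dots,S_N\subseteq R$ of small jobs such that every $K_h\cup S_h$ is feasible and
$$\sum_{h}\Bigl[\bigl(1-v(K_h\cup S_h)\bigr)^++\eta|K_h|\Bigr]\le\sum_h\bigl(1-v(P_h)\bigr)^++\delta N. \tag{4}$$

*Proof.* We first rearrange the sets $P_h$ so that they have a short description, and then enumerate all such descriptions. We may assume $v(P_h)\le2$, because deleting a job from a set of value above $2$ leaves value above $1$. Fix a timetable for each $P_h$.

*Choosing $\eta$.* The candidates are $\eta=2^{-t}\delta/8$ for $t=1,\dots,\lceil32/\delta\rceil$. For a given candidate, let $\ell_h$ be the number of large jobs in $P_h$. For every job $j$, the candidates below $v(j)$ sum to at most $2v(j)$. Hence $\eta\sum_h\ell_h$, summed over all candidates, is at most $4N$. Fix a candidate with
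$$\eta\sum_h\ell_h\le\delta N/8. \tag{5}$$
Put $L=\lceil4/\eta\rceil$, so that $2\ell_h\le L$ for all $h$.

*Types.* Consider a set $P_h$ with $\ell$ large jobs, placed in time order at $[t_1,t_2),\dots,[t_{2\ell-1},t_{2\ell})$. Put $t_0=-\infty$ and $t_{2\ell+1}=\infty$. For $b=0,\dots,2\ell$, its *piece* $b$ is the set $Q_b$ of its jobs placed inside $[t_b,t_{b+1})$. An odd piece is one large job. An even piece is a possibly empty set of small jobs.

The *type* of $P_h$ is the sequence $(\lfloor v(Q_b)/\eta\rfloor)_{b=0}^{2\ell}$. There are at most $C=(L+2)^{L+1}$ types. Let $g=\lfloor\delta N/(2CL)\rfloor+1$. Then
$$CL(g-1)\le\delta N/2\qquad\text{and}\qquad N/g\le2CL/\delta. \tag{6}$$

*Relinking.* Consider a type shared by $\nu$ sets, each with $\ell$ large jobs. For each $b=1,\dots,2\ell$ separately, rank these sets by their time $t_b$, and let $\tau_1\le\dots\le\tau_\nu$ be the sorted times. For $1\le x\le\nu-g+1$, link piece $b-1$ of the set of rank $x$ to piece $b$ of the set of rank $x+g-1$. Give this link the *junction time* $\tau_{g\lceil x/g\rceil}$, which lies between $\tau_x$ and $\tau_{x+g-1}$.

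Following the links from the $\nu$ pieces numbered $0$ gives disjoint paths. For each $b$, at most $g-1$ pieces numbered $b-1$ have no outgoing link. Thus all but at most $L(g-1)$ of the paths reach a piece numbered $2\ell$. Call these paths *chains*. By (6), over all types, at most $\delta N/2$ of the sets $P_h$ do not start a chain.

Let $\sigma_1,\dots,\sigma_{2\ell}$ be the junction times of a chain, and put $\sigma_0=-\infty$ and $\sigma_{2\ell+1}=\infty$. If piece $b$ of the chain comes from a set with times $t_b,t_{b+1}$, then
$$\sigma_b\le t_b\le t_{b+1}\le\sigma_{b+1}.$$
So the windows $[\sigma_b,\sigma_{b+1})$ are disjoint, and each contains the placements of its piece.

The *shape* of a chain consists of its type and its junction times. For a fixed type and $b$, the time $\sigma_b$ takes at most $N/g$ values. By (6), there are at most $C'=C(2CL/\delta)^L$ shapes.

*Menus.* Fix a shape and an odd $b$. The corresponding *menu* consists of all large jobs $j\in R$ such that $\lfloor v(j)/\eta\rfloor$ equals entry $b$ of the type, and $j$ has a placement inside $[\sigma_b,\sigma_{b+1})$. The latter condition is equivalent to
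$$d_j+1-p_j\ge\sigma_b,\qquad r_j+p_j\le\sigma_{b+1},\qquad p_j\le\sigma_{b+1}-\sigma_b .$$
Each inequality selects an initial segment of a known ordering of $R$. So every menu belongs to a family of at most $(L+1)(|R|+1)^3$ sets. We can list this family without knowing the sets $P_h$ or the junction times.

*The algorithm.* Enumerate a candidate $\eta$, at most $C'$ sequences of at most $L/2$ members of this family, and a multiplicity for each sequence, with the multiplicities summing to at most $N$. For fixed $\delta$ there are polynomially many choices.

For each choice, use bipartite matching to select one job from each menu of each copy of each sequence, with all selected jobs distinct. If this succeeds, the jobs selected for one copy form a skeleton. Add empty skeletons until there are $N$. Keep the tuple if all skeletons are feasible, which we test by trying all orders of their jobs.

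*Correctness.* One choice lists the menu sequences of the shapes above, each with its number of chains. The matching exists for this choice, as the chains' own large jobs show. Whichever matching is found, we can replace the large jobs of each chain by the selected ones, placing them in the same windows. The resulting sets are disjoint and feasible.

If $P_h$ starts a chain, let $K_h$ be the skeleton selected for that chain, and let $S_h$ be the chain's small jobs. The chain has the type of $P_h$, so
$$|K_h|=\ell_h\qquad\text{and}\qquad v(K_h\cup S_h)\ge v(P_h)-(2\ell_h+1)\eta .$$
Otherwise let $K_h=S_h=\emptyset$. By (5) and $\eta\le\delta/8$, the left side of (4) exceeds $\sum_h(1-v(P_h))^+$ by at most
$$\delta N/2+\eta\sum_h(3\ell_h+1)\le\delta N. \qquad ∎$$

### 3.4 Splicing Procedure

Relinking may lose bundles, whereas a divider called with $k=0$ must return all $N$. The following lemma creates additional bundles.

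**Lemma 5.** Let $\alpha=1/2-\epsilon$, and suppose that every job has value below $\alpha$. Let $w\ge0$ be an integer and $q=2w+1/\epsilon$. Given timetables of $q$ disjoint sets, each of value at least $1-\epsilon$, we can compute in polynomial time $q+w$ disjoint feasible subsets of their union, each of value at least $\alpha$.

*Proof.* Read each set in time order, and let $c$ be the first job at which the accumulated value reaches $\alpha$. Let $D$ and $E$ be the sets of jobs before and after $c$. We have $v(D)<\alpha$ and $v(c)<\alpha$, and the whole set is worth at least $2\alpha+\epsilon$. Hence
$$v(D)+v(c)\ge\alpha,\qquad v(c)+v(E)>\alpha,\qquad v(D)+v(E)>\alpha+\epsilon .$$

Classify the sets by $\lfloor v(D)/\epsilon\rfloor$. There are at most $1/\epsilon$ classes, so we can form $w$ disjoint pairs, each within one class.

Let $(D,c,E)$ and $(D',c',E')$ be a pair, where $c$ starts no later than $c'$. Replace it by the three sets
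$$\{c\}\cup E,\qquad D'\cup\{c'\},\qquad D\cup E'.$$
The first two are feasible and have value at least $\alpha$. The third is feasible because $D$ ends before $c$ starts and $E'$ begins after $c'$ ends. Its value exceeds $v(D')-\epsilon+v(E')>\alpha$. Together with the unpaired sets, we obtain $q+w$ sets. ∎

### 3.5 Main Theorem

Let $\alpha=1/2-\epsilon$ and $\delta=\epsilon^3/16$. A skeleton is *rich* if its value is at least $\alpha$, and *poor* otherwise.

> **Algorithm 3. Main Algorithm: Guessing-Filling-Splicing**
>
> For each tuple $(\eta,K_1,\dots,K_N)$ from Lemma 4, let $w$ be the number of indices $h$ with $K_h$ poor. Make the following two attempts, each starting with all jobs unused. In every application of Lemma 3, $Z$ is the set of unused small jobs.
>
> 1. Take each rich skeleton as a bundle. Repeatedly obtain another bundle from Lemma 3, with $\theta=\alpha$ and with $\mathcal K$ consisting of $\emptyset$ and the unused poor skeletons. Stop when there are at least $N-k$ bundles or Lemma 3 is stuck.
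> 2. Apply Lemma 3 $q=2w+1/\epsilon$ times, with $\theta=1-\epsilon$ and with $\mathcal K$ consisting of $\emptyset$ and the unused rich skeletons. Abandon the attempt if it gets stuck. Otherwise, turn the $q$ returned sets into $q+w$ bundles by Lemma 5, and take each unused rich skeleton as a further bundle.
>
> If some attempt produces at least $N-k$ bundles, return $N-k$ of them. Otherwise fail.

**Lemma 6.** For fixed $\epsilon$, Algorithm 3 is a polynomial-time $(1/2-\epsilon)$-divider.

*Proof.* The running time and the validity of the returned bundles follow from Lemmas 3–5. It remains to show that the algorithm succeeds on a good input.

Take the tuple and the sets $S_h$ that Lemma 4 provides for the sets $P_h$ of Definition 2. By deleting jobs, we may assume $v(S_h)\le2$ without affecting (4). Define
$$\Delta_h=\bigl(1-v(K_h\cup S_h)\bigr)^++\eta|K_h|+\delta v(S_h).$$
Then $\sum_h\Delta_h\le k\alpha+3\delta N$.

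Suppose that an attempt with threshold $\theta$ is stuck. Let $Y$ be the union of the sets that Lemma 3 has returned during this attempt. Let $\mathcal I$ be any set of indices $h$ for which $K_h\setminus Y$ belongs to the current list $\mathcal K$. For $h\in\mathcal I$, applying (2) to $K_h\setminus Y$ and $S_h\setminus Y$ gives
$$1-\theta<\Delta_h+v\bigl((K_h\cup S_h)\cap Y\bigr)+z(S_h\setminus Y).$$
Write $Y_{\mathcal I}=Y\cap\bigcup_{h\in\mathcal I}(K_h\cup S_h)$. The sets $K_h\cup S_h$ are disjoint and $z(Z)<\theta$, so summing yields
$$(1-\theta)|\mathcal I|<k\alpha+3\delta N+v(Y_{\mathcal I})+\theta. \tag{7}$$

**Claim 1.** If the first attempt produces fewer than $N-k$ bundles, then $k<w<\epsilon^2N/8$.

Suppose that it gets stuck after $s$ successful applications of Lemma 3. Then $N-w+s<N-k$, that is, $k+s+1\le w$. Each returned set contains a small job, since its skeleton is poor or empty. So each has value below $\alpha+\eta$, and $v(Y)\le s\alpha+\delta N$.

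A poor skeleton is either unused or contained in $Y$. We may therefore apply (7) to all $w$ poor indices, obtaining
$$(1-\alpha)w<(k+s+1)\alpha+4\delta N\le\alpha w+4\delta N .$$
Since $1-2\alpha=2\epsilon$, we get $w<2\delta N/\epsilon=\epsilon^2N/8$. This proves Claim 1.

**Claim 2.** If $k<w<\epsilon^2N/8$, then the second attempt does not get stuck.

Suppose that it gets stuck after $s<q$ successful applications. Let $\mathcal I$ index the unused rich skeletons, so $|\mathcal I|\ge N-w-s$. The set $Y_{\mathcal I}$ contains only small jobs. The small jobs of each returned set are worth less than $1-\epsilon+\eta\le1$, so $v(Y_{\mathcal I})\le s$. By (7),
$$\epsilon(N-w-s)<w\alpha+3\delta N+s+1 .$$
Using $\alpha+\epsilon=1/2$, $s+1\le q$ and $w\ge1$, we obtain
$$\epsilon N<\frac w2+2q+3\delta N=\frac{9w}{2}+\frac2\epsilon+3\delta N\le\frac{13w}{2\epsilon}+3\delta N<\frac{13}{16}\epsilon N+\frac3{16}\epsilon N .$$
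This contradiction proves Claim 2.

So if the first attempt does not succeed, the second runs to completion. It uses at most $q$ rich skeletons, and hence produces at least $(q+w)+(N-w-q)=N$ bundles. ∎

**Theorem 1.** For every constant $\epsilon>0$, a $(1/2-\epsilon)$-MMS schedule of an arbitrary FISP instance can be computed in deterministic polynomial time.

*Proof.* Lemmas 1 and 6 give the ratio $(1-\epsilon)(1/2-\epsilon)\ge1/2-2\epsilon$. Replace $\epsilon$ by $\epsilon/2$. ∎

The exponent of the running time comes from the enumeration in Lemma 4. It is $O(C'L)=2^{2^{O(1/\epsilon^3)}}$.

**Remark 1.** Fix any $m$. A polynomial-time $\rho$-MMS algorithm for $m$ agents, even with identical utilities, gives a $\rho$-approximation for weighted throughput on one machine. Given a throughput instance with optimum $\mathrm{OPT}$, use the weights as utilities, and add $m-1$ jobs, each worth the total weight of the instance. Every maximin share is then at least $\mathrm{OPT}$. In a $\rho$-MMS schedule, some agent receives none of the new jobs. Her bundle is a feasible set of original jobs with weight at least $\rho\cdot\mathrm{OPT}$.

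## 4 Fully Polynomial-time Implementation

We now replace Algorithm 3 by a faster divider with $\alpha=\frac25(1-\epsilon)$. A job is *heavy* if its value exceeds $\alpha/2$, and *light* otherwise. Following Hummel's oracle-based algorithm [Hum25], we first form bundles with at most one heavy job, and then match the remaining heavy jobs in pairs. The next lemma takes the place of the oracle. Its proof is in Appendix A.

**Lemma 7.** Let every job of $R$ have value below $\alpha$. In time polynomial in the input size and $1/\epsilon$, an algorithm either returns a feasible subset of $R$ with value in $[\alpha,3\alpha/2]$, or reports that it is stuck. In the latter case there is $z:R\to\mathbb R_{\ge0}$ with $z(R)<3\alpha/2$ such that
$$(1-\epsilon)v(P)<\alpha+z(P)$$
for every feasible $P\subseteq R$ with at most one heavy job.

> **Algorithm 4. Filling-Matching**
>
> 1. Repeatedly apply Lemma 7 to the unused jobs, taking each returned set as a bundle, until it is stuck.
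> 2. Join two unused heavy jobs if they form a feasible set. Compute a maximum matching in this graph, and take each matched pair as a bundle.
> 3. Return $N-k$ bundles if there are that many. Otherwise fail.

**Theorem 2.** Algorithm 1, with Algorithm 4 as its divider, computes a $(2/5-\epsilon)$-MMS schedule of an arbitrary FISP instance in time polynomial in the input size and $1/\epsilon$.

*Proof.* Every bundle formed has value at least $\alpha$. Consider a good input with sets $P_1,\dots,P_N$. Suppose that Step 1 forms $s$ bundles with union $Y$. Let $w$ be the number of indices $h$ for which $P_h\setminus Y$ has at most one heavy job. Each other index supplies a feasible heavy pair, so Step 2 forms at least $N-w$ bundles.

For each of the $w$ indices, Lemma 7 gives
$$\tfrac52\alpha=1-\epsilon<\bigl(1-v(P_h)\bigr)^++v(P_h\cap Y)+\alpha+z(P_h\setminus Y).$$
Summing, we get $\frac32\alpha w<k\alpha+\frac32\alpha(s+1)$, and hence $w\le k+s$. So there are at least $s+N-w\ge N-k$ bundles, and Algorithm 4 is an $\alpha$-divider. Lemmas 1 and 7 give the running time, and the ratio is $\frac25(1-\epsilon)^2\ge\frac25-\epsilon$. ∎

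## 5 Conclusion and Future Directions

We raised the polynomial-time MMS guarantee for fair interval scheduling from $2/7$ to $1/2-\epsilon$ for constant $\epsilon$, and obtained $2/5-\epsilon$ in fully polynomial time. We leave open whether a constant above $1/2$ can be guaranteed for all numbers of agents, even existentially. By Remark 1, achieving such a constant efficiently requires the same ratio for weighted throughput on one machine. It would also be useful to reach $1/2-\epsilon$ with a milder dependence of the running time on $\epsilon$.

## References

- [AGTW26] A. Armbruster, F. Grandoni, A. Tinguely and A. Wiese. Improved approximation algorithms for non-preemptive throughput maximization. arXiv:2603.29451, 2026.
- [AS22] E. Aigner-Horev and E. Segal-Halevi. Envy-free matchings in bipartite graphs and their applications to fair division. *Information Sciences*, 2022.
- [BBF+01] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor and B. Schieber. A unified approach to approximating resource allocation and scheduling. *Journal of the ACM*, 2001.
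- [BD00] P. Berman and B. DasGupta. Multi-phase algorithms for throughput maximization for real-time scheduling. *Journal of Combinatorial Optimization*, 2000.
- [BK20] S. Barman and S. K. Krishnamurthy. Approximation algorithms for maximin fair division. *ACM Transactions on Economics and Computation*, 2020.
- [BSV26] S. Borst, G. Shahkarami and R. Vaish. Fair division meets scheduling: approximately envy-free interval scheduling. arXiv:2608.15159, 2026.
- [Bud11] E. Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 2011.
- [CKK+26] M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov and A. Shekhovtsov. A $(12/11+\varepsilon)$-approximation for nonpreemptive throughput maximization. arXiv:2611.24201, 2026.
- [FL81] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1981.
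- [Hum25] H. Hummel. Maximin shares in hereditary set systems. *ACM Transactions on Economics and Computation*, 2025. arXiv:2404.11582.
- [ILM20] S. Im, S. Li and B. Moseley. Breaking $1-1/e$ barrier for nonpreemptive throughput maximization. *SIAM Journal on Discrete Mathematics*, 2020.
- [KPW18] D. Kurokawa, A. D. Procaccia and J. Wang. Fair enough: guaranteeing approximate maximin shares. *Journal of the ACM*, 2018.
- [LLZ21] B. Li, M. Li and R. Zhang. Fair allocation with interval scheduling constraints. arXiv:2107.11648, 2021. Conference version: Fair scheduling for time-dependent resources, NeurIPS 2021.
- [LS26] B. Li and A. Sun. Toward constant-factor maximin share guarantees for subadditive valuations. arXiv:2611.05073, 2026.
- [LV21] Z. Li and A. Vetta. The fair division of hereditary set systems. *ACM Transactions on Economics and Computation*, 2021.

## Appendix

### A Missing Materials in Section 4

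*Proof of Lemma 7.* Run Algorithm 2 twice on the light jobs, with $\delta=\epsilon$.

- The *backward pass* comes first and reverses time. It chooses a violated placement with the latest first slot, and charges the weight to that first slot. It is cut off as soon as its total weight reaches $\alpha/2$. In that case the last weight is reduced so that the total is exactly $\alpha/2$.
- The *forward pass* is the usual procedure. It starts with zero slot prices, but inherits the job prices $z$ from the backward pass.

Let $z$ denote the final job prices, with $z=0$ on heavy jobs. Say that entries from different passes conflict only if they have the same job. Then (1) holds for the concatenated list, and the running time is bounded as in Lemma 2.

Let $U_0$ be the set of all forward entries. For a placement $Q$ of a heavy job $j$, let $U_Q$ consist of the forward entries entirely before $Q$ and the backward entries entirely after $Q$. Within $U_Q$, entries from different passes have disjoint placements. The scan in Lemma 2(a) therefore gives a feasible set of value at least $\lambda(U_0)$. After adding $j$, it also gives one of value at least $v(j)+\lambda(U_Q)$.

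To maximize $\lambda(U_Q)$ for a given $j$, it suffices to try the placements that start at $r_j$ or directly after a forward entry. Any other placement can be shifted left without losing an entry.

Suppose that $\lambda(U_0)\ge\alpha$, or that $v(j)+\lambda(U_Q)\ge\alpha$ for some $j$ and $Q$. Take the corresponding feasible set, and delete light jobs as long as its value stays at least $\alpha$. A light job remains, since the set has at most one heavy job and that job is worth less than $\alpha$. The resulting value is therefore below $3\alpha/2$, and we return this set.

Otherwise, report that the algorithm is stuck. Then $z(R)\le\alpha/2+\lambda(U_0)<3\alpha/2$. Fix a timetable of a feasible set $P$ with at most one heavy job. If $P$ has no heavy job, then none of its placements is violated at the end of the forward pass. Hence
$$(1-\epsilon)v(P)\le z(P)+\lambda(U_0)<z(P)+\alpha .$$

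Now let $P$ contain a heavy job $j$ placed at $Q$. We claim that no placement of a light job entirely after $Q$ is violated at the end of the backward pass. This is clear if the pass was not cut off. If it was, then $\lambda(U_Q)<\alpha-v(j)<\alpha/2$, so some backward entry starts no later than the last slot of $Q$. When that entry was chosen, no placement starting later was violated, and prices never fall. This proves the claim.

Bound the jobs of $P$ before $Q$ using the forward slot prices, and those after $Q$ using the backward slot prices. Every entry that contributes to the price of one of these placements lies in $U_Q$ and contributes only once. Therefore
$$(1-\epsilon)v(P)\le v(j)+\lambda(U_Q)+z(P)<\alpha+z(P). \qquad ∎$$
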